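# The Worst Social Network for Supermajority Sentiment Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a large network hold binary sentiments drawn from a ferromagnetic Ising model. An observer sees them through a binary symmetric channel and must decide whether a supermajority is positive. We determine the largest asymptotic error of the naive counting detector over all graphs and connection strengths, for every fixed threshold, noise level and external influence. We also show that this detector is asymptotically minimax when the graph is unknown.

Without external influence, the answer depends on the arithmetic of the voting rule. For cross-over probability at most $0.146$, it is $1/4$ for simple majority, $3/16$ for two-thirds, $5/32$ for three-fifths and $35/256$ for four-sevenths. For any other fixed supermajority rule, it is $1/8$ once the noise is small enough. In these low-noise ranges the optimal detector, which knows the network, has the same worst-case error, measured as an upper limit with the connection strength allowed to depend on the network size.

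Under nonzero external influence, we find the worst-case error of the optimal detector exactly at every noise level. It is attained by a star together with isolated members.

## I. Introduction

A pollster who reads opinions from social media rarely knows how the users influence one another. A useful guarantee for such a poll should therefore hold for every network. Since ties encourage agreement, one might expect independent users to be the hardest case. We will see that this fails at low noise, even for simple majority.

We use the Ising model with noisy measurements of Negi, Prabhu and Rodrigues [1]. In this model, Tong and Negi studied majority detection [2], and then supermajority detection under an external influence [3]. They expressed the error of a counting detector through the distribution of the average sentiment, and analyzed the Empty, Chain, Ring, Star, Wheel, Complete and Lattice graphs. For independent unbiased members, the error is given by Sheppard's formula for the noise stability of majority; see [4]. These results require the distribution of the average sentiment, which is unavailable for a general graph.

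This paper addresses three questions:

- How large can the detection error be, over all networks?
- Which networks are the worst, and how do they depend on the voting rule?
- How much does the worst case improve if the detector knows the network?

Theorem 1 gives the worst-case error of the counting detector for all parameters. It is attained by at most seven disjoint cliques together with isolated members. Theorem 2 shows that no detector ignorant of the graph has a better guarantee. Theorem 3 gives the worst case for the optimal detector under nonzero influence. Without influence, Theorem 4 and Corollary 1 determine that worst case for simple majority, and for every other threshold at low enough noise. In the remaining zero-influence cases, we determine it only within a factor $\sqrt2$.

Our starting point is the Edwards–Sokal coupling [5]. Chang [6] used it to extend the Littlewood–Offord bound of Erdős [7], up to a constant, to Ising models with bounded total coupling and field at each vertex. We borrow this reduction to independent signs, but we need sharp constants, windows of width $\sqrt n$ and unbounded degrees. Dzindzalieta and Juškevičius [8] bounded an atom of a random signed sum in terms of its location when each weight is bounded; here the total weight is fixed instead. For the optimal detector, we also use the known route from the Lee–Yang theorem [9] to a central limit theorem, as in [10].

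Section II sets up the problem. Section III states the results and proves the upper bounds. Section IV constructs the networks that give the lower bounds. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

A *network* is a graph $G$ on $n$ members together with a connection strength $\beta>0$. The sentiments $\mathbf X\in\{-1,1\}^n$ have the law
$$
\mathbb P(\mathbf X=\mathbf x)\propto\exp\Big(\beta\sum_{\{i,j\}\in E(G)}x_ix_j+h\sum_i x_i\Big),
$$
where $h$ is the external influence. The measurements $\mathbf Y$ are obtained by flipping each $X_i$ independently with probability $p\in(0,1/2)$. We write $M=\sum_iX_i$ and $\overline{X_n}=M/n$, and use $\mathbb V$ for variance and $Q$ for the standard normal tail.

### A. Worst-Case Detection

For $S\in(-1,1)$, the supermajority sentiment is $m=\operatorname{sign}(\overline{X_n}-S)$. The required share of positive members is $(1+S)/2$, so $S=1/3,1/5,1/7$ give the two-thirds, three-fifths and four-sevenths rules. As in [3], we consider only those $n$ for which $n(1+S)/2$ is not an integer.

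The parameters $S,h,p$ are fixed. By symmetry, we assume $h\ge0$, and also $S\ge0$ when $h=0$. Put
$$
\rho=1-2p,\qquad \kappa=\frac{1-\rho^2}{\rho^2},\qquad t=\tanh h,\qquad \Delta=\sqrt n\,(\overline{X_n}-S).
$$

The naive detector of [3] is $\operatorname{sign}(\overline{Y_n}-\rho S)$, with ties broken arbitrarily. Let $P_e^{(n)}$ be its error probability. Let $P_*^{(n)}$ be the error probability of the maximum a posteriori (MAP) detector, which knows the network. We study
$$
W=\limsup_{n\to\infty}\ \sup_{G,\beta}P_e^{(n)},\qquad W_*=\limsup_{n\to\infty}\ \sup_{G,\beta}P_*^{(n)} .
$$
Clearly $W_*\le W$. The answers involve the strictly decreasing function
$$
A(x)=\frac1\pi\operatorname{arccot}\sqrt{\frac x\kappa}=\frac1\pi\arccos\sqrt{\frac{x}{x+\kappa}},\qquad x\ge0,
$$
which has $A(0)=1/2$ and $A(1)=\frac1\pi\arccos\rho$. They also involve the probability $q_k$ that $k$ independent fair signs sum to $1$:
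$$
q_1=\tfrac12,\qquad q_3=\tfrac38,\qquad q_5=\tfrac5{16},\qquad q_7=\tfrac{35}{128}.
$$
For $S>0$, let $\mathcal K_S=\{k\in\{1,3,5,7\}:kS\le1\}$.

## III. Worst-Case Error Performance

### A. Detection without Knowledge of the Network

Let $g(x)=Q(|x|/\sqrt\kappa)$. This function is Lipschitz, is at most $1/2$, and vanishes at infinity. Part (a) of the first lemma is a uniform version of [3, Theorem 2], and part (b) is standard.

**Lemma 1.**

(a) $P_e^{(n)}=\mathbb E[g(\Delta)]+O(n^{-1/2})$, uniformly over networks.

(b) Let $U\sim N(0,\sigma^2)$ and $V\sim N(0,\tau^2)$ be independent, with $\sigma\ge0$ and $\tau>0$. For every real $x$,
$$
\mathbb E\,Q(|x+U|/\tau)\le\tfrac1\pi\operatorname{arccot}(\sigma/\tau),
$$
with equality at $x=0$. If $\sigma>0$, the left side is the probability that $x+U$ and $x+U+V$ differ in sign.

(c) If $R_n\xrightarrow{d}N(0,\sigma^2)$, then $\sup_x\mathbb E[g(x+R_n)]\to A(\sigma^2)$.

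*Proof.* Put $\xi_i=Y_i/\rho-X_i$. Given $\mathbf X$, these variables are independent, bounded and centered, with variance $\kappa$. The naive detector is the sign of $\Delta+n^{-1/2}\sum_i\xi_i$, so the Berry–Esseen theorem gives (a).

In (b), the last assertion follows by conditioning on $U$. The function $Q(|\cdot|/\tau)$ is a mixture of indicators of symmetric intervals, and the probability that $x+U$ lies in such an interval is largest at $x=0$. The value at $x=0$ follows from the rotation invariance of a standard Gaussian pair, and is immediate if $\sigma=0$.

The translates of $g$ are uniformly bounded and uniformly Lipschitz. Their expectations therefore converge uniformly in $x$, and (c) follows from (b). ∎

**Lemma 2** (Edwards–Sokal [5]). $\mathbf X$ can be coupled with a random partition of the members into clusters, of sizes $c_1\ge c_2\ge\cdots$, as follows. Given the partition, all members of cluster $j$ share a sign $\epsilon_j$, and these signs are independent with means $\tanh(hc_j)$.

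*Proof.* Expand the product over edges of $e^{\beta x_ix_j}=e^{-\beta}[1+(e^{2\beta}-1)\mathbf 1\{x_i=x_j\}]$. This defines a joint law of $\mathbf x$ and a subset of the edges. Given the subset, $\mathbf x$ is constant on its components and has weight proportional to $\prod_je^{hc_j\epsilon_j}$. ∎

The worst-case problem thus becomes a question about partitions of $n$.

**Theorem 1.**

(a) If $h=0$ and $S=0$, then $W=\max\{1/4,\ A(1)\}$.

(b) If $h=0$ and $S>0$, then
$$
W=\max\Big\{\frac18,\ \max_{k\in\mathcal K_S}q_k\,A(1-kS)\Big\}.
$$

(c) If $h>0$, then $W=A\big((1+t)(1-S)\big)$ for $S\ge t$, and $W=0$ for $S<t$.

In each case, and for every fixed $\beta>0$, we have $P_e^{(n)}\to W$ for some sequence of graphs consisting of at most seven disjoint cliques and isolated members.

*Proof.* The graphs are given in Proposition 1. For the upper bound, Lemmas 1 and 2 reduce us to a deterministic sequence of partitions, with
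$$
\Delta=n^{-1/2}\Big(\sum_jc_j\epsilon_j-Sn\Big).
$$
We must bound any subsequential limit $L$ of $\mathbb E[g(\Delta)]$, and we pass to further subsequences freely.

*Zero influence.* Pad each partition with zeros. By a diagonal argument, assume that $c_j/\sqrt n$ and $(c_1-c_j)/\sqrt n$ converge in $[0,\infty]$ for every $j$. Call cluster $j$ a *camp* if $c_j/\sqrt n\to\infty$. Let $k\le\infty$ be the number of camps.

Consider a fixed finite set $J$ of clusters. Suppose that, for each $K$ and all large $n$, the sum $\sum_{j\in J}c_j\epsilon_j$ falls in every interval of length $2K\sqrt n$ with probability at most $q$. Conditioning on the other signs gives $L\le q/2+g(K)$, and hence $L\le q/2$. We use this three times.

1. If there is a camp, it alone gives $q=1/2$. Thus $L\le1/4$.
2. If a camp $j$ has $(c_1-c_j)/\sqrt n\to\infty$, the gaps between the four values $\pm c_1\pm c_j$ are of larger order than $\sqrt n$. Thus $q=1/4$ and $L\le1/8$.
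3. Otherwise every camp has size $c_1+O(\sqrt n)$. If $k\ge9$, take the first nine camps. An interval of the given length is compatible with at most one value of $\epsilon_1+\dots+\epsilon_9$. Thus $q=126/512$ and $L<1/8$.

It remains to treat $0\le k\le8$, with all camps of size $c_1+O(\sqrt n)$. Assume $kc_1/n\to a\in[0,1]$, and let
$$
R=n^{-1/2}\sum_{j>k}c_j\epsilon_j .
$$
The summands of $R$ are uniformly bounded. If $\mathbb V[R]\to\infty$, the Berry–Esseen theorem gives $\sup_x\mathbb P(|x+R|\le K)\to0$ for each $K$, so $L=0$.

We may therefore assume $\sum_{j>k}c_j^2=O(n)$. The non-camps larger than $n^{1/4}$ then contain $O(n^{3/4})$ members in total. Hence the clusters of size at most $n^{1/4}$ contain $(1-a)n+o(n)$ members. By Lindeberg's theorem, their contribution to $R$ converges along a subsequence to $N(0,\sigma^2)$, and $\sigma^2\ge1-a$ because $c_j^2\ge c_j$. Conditioning on the rest of $R$ and applying Lemma 1(c), we get
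$$
\limsup_n\ \sup_x\ \mathbb E[g(x+R)]\le A(1-a). \tag{1}
$$

Let $S=0$. If $k=0$, then (1) gives $L\le A(1)$. If $k\ge1$, item 1 gives $L\le1/4$. This proves the bound in (a).

Let $S>0$. If $k=0$, then $\Delta\to-\infty$ in probability and $L=0$. Otherwise put $\Sigma_k=\epsilon_1+\dots+\epsilon_k$. Given the signs of the camps, $\Delta/\sqrt n\to a\Sigma_k/k-S$ in probability. By (1),
$$
L\le\mathbb P(a\Sigma_k=kS)\,A(1-a).
$$
This is at most $1/8$ unless $\Sigma_k$ has an atom of mass greater than $1/4$ at the positive point $kS/a$.

For $k=2,4,6,8$, the masses at $2$ are $1/4,\ 1/4,\ 15/64,\ 7/32$. For $k=3,5,7$, the masses at $3$ are $1/8,\ 5/32,\ 21/128$. The masses decrease further from the origin. The only remaining possibility is the atom at $1$, with $k\in\{1,3,5,7\}$. Then $a=kS\le1$ and $L\le q_kA(1-kS)$. This proves the bound in (b).

*Positive influence.* Let $\tau_j=\tanh(hc_j)$, which is at least $t$ for every nonempty cluster. Put
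$$
\mu_n=\frac1n\sum_jc_j\tau_j\ge t,\qquad
\sigma_n^2=\frac1n\sum_jc_j^2(1-\tau_j^2)\ge(1+t)(1-\mu_n).
$$
The function $c^2/\cosh^2(hc)$ is bounded in $c$. Hence $\sigma_n^2=O(1)$, and
$$
\sum_jc_j^3\,\mathbb E|\epsilon_j-\tau_j|^3\le2\sum_jc_j^3(1-\tau_j^2)=O(n).
$$
Along a subsequence, $\mu_n\to\mu$ and $\sigma_n\to\sigma$, and Lyapunov's theorem gives $\sqrt n(\overline{X_n}-\mu_n)\xrightarrow{d}N(0,\sigma^2)$.

If $\mu\ne S$, then $L=0$; this always happens when $S<t$. If $\mu=S$, Lemma 1(c) gives $L\le A(\sigma^2)\le A((1+t)(1-S))$. ∎

Tong and Negi observed that, in all their examples, majority detection is asymptotically accurate when $h\neq0$. Part (c) shows that this holds uniformly over all networks.

The next theorem shows that $W$ cannot be improved without information about the graph.

**Theorem 2.** For every fixed $\beta>0$,
$$
\lim_{n\to\infty}\ \inf_{\hat m}\ \max_G\ \mathbb P(\hat m\ne m)=W.
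$$
The infimum is over all randomized functions of $\mathbf Y$, which may depend on $n,S,h,p,\beta$ but not on $G$.

*Proof.* The naive detector gives the upper bound. The lower bound is Proposition 2. ∎

### B. Detection with Knowledge of the Network

A detector that knows the network can discount members whose sentiments are predictable. For a sentiment with mean $b$, define
$$
v(b)=1-b^2,\qquad \phi(b)=\frac{v(b)^2}{v(b)+\kappa}.
$$
Here $v(b)$ is the variance of $X_i$, and $\phi(b)$ is the variance of $\mathbb E[X_i\mid Y_i]$. Indeed, this conditional mean is affine in the binary variable $Y_i/\rho$, which has variance $v(b)+\kappa$ and covariance $v(b)$ with $X_i$.

For $0\le t\le s<1$, let
$$
r(s,t)=\min_\nu\frac{\int\phi\,d\nu}{\int v\,d\nu},\qquad B(s,t)=\frac1\pi\arccos\sqrt{r(s,t)},
$$
where $\nu$ ranges over probability laws on $[t,1]$ with mean $s$. The denominator is at least $(1+t)(1-s)$, so the minimum exists by compactness. Moreover,
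$$
0<r(s,t)\le\phi(t)/v(t)<1,
$$
with equality in the middle when $s=t$. We also set $B(1,0)=1/2$.

**Lemma 3.** Let $0\le t\le s<1$ and $r=r(s,t)$.

(a) There is $\lambda\ge0$ such that $rv(b)-\phi(b)\le\lambda(b-s)$ for all $b\in[t,1]$.

(b) If $s>t$, a minimizer has the form $(1-a)\delta_t+a\delta_b$, where $s\le b<1$ and $a=(s-t)/(b-t)$. Consequently,
$$
r(s,t)=\min_{s\le b<1}\frac{(b-s)\phi(t)+(s-t)\phi(b)}{(b-s)v(t)+(s-t)v(b)}.
$$

(c) $A(1-s^2)\le B(s,t)\le A((1+t)(1-s))$, and the second inequality is strict if $s>t$.

*Proof.* Put $f=\phi-rv$. If $s=t$, then $f(t)=0$, and any Lipschitz constant of $f$ serves as $\lambda$.

Let $s>t$. The minimum of $\int f\,d\nu$ over admissible $\nu$ is zero, so the convex envelope of $f$ on $[t,1]$ vanishes at the interior point $s$. A supporting line there gives a real $\lambda$ with
$$
F(b):=f(b)+\lambda(b-s)\ge0\quad\text{on }[t,1].
$$
Since $\phi/v\to0$ as $b\to1$, the function $f$ is negative just below $1$. Hence $\lambda>0$, which proves (a).

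Every minimizer is supported on the zeros of $F$, and $F(1)=\lambda(1-s)>0$. The function $(v+\kappa)F$ is a quartic polynomial with leading coefficient $1-r>0$, and each of its zeros in $(t,1)$ is at least double. Two distinct such zeros would make it nonnegative on the whole real line. However, its value at $-1$ is $-\lambda\kappa(1+s)<0$. So there is at most one zero in $(t,1)$, which proves (b).

The choice $\nu=\delta_s$ gives the first inequality in (c). For a minimizer, put $\bar v=\int v\,d\nu\ge(1+t)(1-s)$. The function $x^2/(x+\kappa)$ is strictly convex, so Jensen's inequality gives $B(s,t)\le A(\bar v)$, with equality only for $\nu=\delta_s$. In that case $\bar v=1-s^2$, which exceeds $(1+t)(1-s)$ when $s>t$. ∎

The function $B$ is defined using independent members only. Nevertheless, it controls every network under an external influence.

**Theorem 3.** Let $h>0$. If $S<t$, then $W_*=0$. If $S\ge t$, then
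$$
W_*=B(S,t).
$$
For $S=t$, this value is attained by the Empty graph and equals $W$. For $S>t$, it is attained by a star together with isolated members, at a suitable fixed $\beta$, and is strictly smaller than $W$.

*Proof.* The case $S<t$ follows from Theorem 1. Attainment is Proposition 3(a), and the comparison with $W$ is Lemma 3(c). We prove the upper bound for $S\ge t$ by constructing a weighted count. Write $r=r(S,t)$, and take $\lambda$ from Lemma 3(a).

*Step 1: the weights.* For $b\in[t,1]$, define
$$
u(b)=\min\Big\{\frac{\kappa}{v(b)+\kappa},\ \sqrt{1-r}\Big\}.
$$
We claim that
$$
H(b):=\big(u(b)^2-(1-r)\big)v(b)+\kappa(1-u(b))^2\le\lambda(b-S). \tag{2}
$$
The first entry of the minimum increases with $b$. It is at most $1-r$ at $b=t$, and equals $1$ at $b=1$. It therefore reaches $\sqrt{1-r}$ at some $b_0\in(t,1)$.

For $b\le b_0$, direct calculation gives $H=rv-\phi$, so (2) is Lemma 3(a). For $b\ge b_0$, the function $H$ is constant, while the right side of (2) is nondecreasing. This proves the claim.

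*Step 2: a variance bound.* Take any network. Put $b_i=\mathbb E[X_i]$, $u_i=u(b_i)$ and $\mu_n=\mathbb E[\overline{X_n}]$. Lemma 2 gives $b_i\ge t$. The covariances $C_{ij}$ of the sentiments are nonnegative by the FKG inequality [11, Ch. 3]. Define
$$
T=\sum_i(1-u_i)Y_i/\rho,\qquad\text{so that}\qquad M-T=\sum_iu_iX_i-\sum_i(1-u_i)\xi_i .
$$
Then
$$
\mathbb V[M-T]-(1-r)\mathbb V[M]=\sum_{i\ne j}\big(u_iu_j-(1-r)\big)C_{ij}+\sum_iH(b_i).
$$
The cap on $u$ makes every term of the first sum nonpositive. By (2),
$$
\mathbb V[M-T]\le(1-r)\mathbb V[M]+\lambda n(\mu_n-S). \tag{3}
$$
We also have
$$
\mathbb V[M]\ge\sum_iv(b_i)\ge n(1-\mu_n). \tag{4}
$$

*Step 3: Gaussian limits.* The Lee–Yang theorem [9] states that a ferromagnetic Ising partition function is nonzero when the complex field at every vertex has positive real part. Hence, for any $\alpha\in[-1,1]^n$, the function
$$
\Lambda(z)=\log\mathbb E\exp\Big(z\sum_i\alpha_iX_i\Big)
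$$
is analytic in $|z|<h$. It satisfies $\Lambda(0)=0$ and $\operatorname{Re}\Lambda\le hn$. By Carathéodory's coefficient inequality, its $j$th Taylor coefficient has modulus at most $2nh^{1-j}$.

It follows that $Z=n^{-1/2}\sum_i\alpha_i(X_i-b_i)$ has bounded variance. Also, for fixed real $\theta$,
$$
\log\mathbb E e^{\mathrm i\theta Z}=-\tfrac12\theta^2\,\mathbb V[Z]+O(n^{-1/2}),
$$
uniformly over networks and $\alpha$.

Conditionally on $\mathbf X$, the same expansion holds for $n^{-1/2}\sum_i(1-u_i)\xi_i$. Its error is uniform in $\mathbf X$, and its variance does not depend on $\mathbf X$. Therefore every sequence of networks has a subsequence along which
$$
n^{-1/2}(M-\mathbb EM,\ T-\mathbb ET)\xrightarrow{d}(\Gamma_1,\Gamma_2),
$$
where the limit is centered Gaussian and the covariance matrices converge to that of the limit.

*Step 4: the error.* Assume also that $\sqrt n(\mu_n-S)\to x\in[-\infty,\infty]$. If $x$ is infinite, a constant guess has vanishing error.

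Otherwise $\mu_n\to S$. Let $U=\gamma\Gamma_2$ be the orthogonal projection of $\Gamma_1$ onto the span of $\Gamma_2$, and put $V=\Gamma_1-U$. Then $U$ and $V$ are independent, and (3) and (4) give
$$
\mathbb V[V]\le\mathbb V[\Gamma_1-\Gamma_2]\le(1-r)\mathbb V[\Gamma_1],\qquad \mathbb V[U]\ge r\,\mathbb V[\Gamma_1]>0 .
$$
Consider the detector $\operatorname{sign}(\mathbb EM-Sn+\gamma(T-\mathbb ET))$. Its error converges to the probability that $x+U$ and $x+U+V$ differ in sign. This is zero if $V=0$, and is otherwise at most $\frac1\pi\arccos\sqrt r$ by Lemma 1(b). The MAP detector does at least as well. ∎

Without external influence we obtain the following.

**Theorem 4.** Let $h=0$. If $S=0$, then $W_*=W$. If $S>0$, then
$$
\max\Big\{\frac18,\ \max_{k\in\mathcal K_S}q_k\,B(kS,0)\Big\}\le W_*\le W .
$$

*Proof.* Proposition 3(b) supplies the lower bound $A(1)$ at $S=0$, and the terms with $kS<1$. Proposition 4 supplies the bounds $1/4$ and $1/8$, and the terms with $kS=1$. At $S=0$, these match Theorem 1(a). ∎

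**Corollary 1.**

(a) For all $S,h,p$, we have $W/\sqrt2\le W_*\le W$.

(b) Let $h=0$ and $p\le\sin^2(\pi/8)\approx0.146$. For $S=0,\frac13,\frac15,\frac17$, respectively,
$$
W_*=W=\frac14,\quad\frac3{16},\quad\frac5{32},\quad\frac{35}{256}.
$$

(c) Let $h=0$. For every other $S\in(0,1)$, there is $p_0(S)>0$ such that $W_*=W=1/8$ for all $0<p\le p_0(S)$.

*Proof.* Concavity of $\arctan$ gives $A(2x)\ge A(x)/\sqrt2$. Since $1-s^2\le2(1+t)(1-s)$, Lemma 3(c) gives $B(s,t)\ge A((1+t)(1-s))/\sqrt2$. Part (a) now follows from Theorems 1, 3 and 4.

In (b) we have $\kappa\le1$, so $A(1)\le1/4$. For $S=1/k$, the $k$th term is $q_k/2>1/8$ in both Theorems 1 and 4. The other terms $q_jA(1-jS)$ increase with $\kappa$. At $\kappa=1$ they are below $0.142$, $0.134$ and $0.132$ for $k=3,5,7$, respectively, and hence below $q_k/2$.

In (c), $1-kS>0$ for every $k\in\mathcal K_S$, so $A(1-kS)\to0$ as $p\to0$. ∎

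## IV. Network Examples

We now construct the networks used above. Members not assigned to a clique or a star are isolated.

### A. Disjoint Cliques

Consider a clique of size $c$. A configuration whose minority has $j\le c/2$ members has weight at most $e^{-2\beta j(c-j)}\le e^{-\beta jc}$ relative to the all-positive configuration. The clique therefore fails to be unanimous with probability at most
$$
2\big[(1+e^{-\beta c})^c-1\big]. \tag{5}
$$
This tends to zero as $c\to\infty$, provided $\beta$ stays bounded away from zero. The common sign is fair when $h=0$, and is positive with probability tending to one when $h>0$.

In Table I, the event $\mathcal E$ requires all cliques to be unanimous with the stated signs.

**Table I. Worst graphs for the naive detector.**

| Case | Graph | $\mathcal E$ | $q$ | $\sigma^2$ |
|---|---|---|---|---|
| $h=0,\ S=0$ | Empty | always | $1$ | $1$ |
| $h=0,\ S=0$ | cliques on $\lceil n/2\rceil$ members and on the rest | opposite signs | $1/2$ | $0$ |
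| $h=0,\ S>0$ | cliques on $\lceil n(1+S)/2\rceil$ members and on the rest | signs $(+,-)$ | $1/4$ | $0$ |
| $h=0,\ S>0$ | $k\in\mathcal K_S$ cliques of size $\lfloor Sn\rfloor$ | signs sum to $1$ | $q_k$ | $1-kS$ |
| $h>0,\ S\ge t$ | one clique of size $\lfloor n(S-t)/(1-t)\rfloor$ | sign $+$ (always, if $S=t$) | $1$ | $(1+t)(1-S)$ |

In each row, $\mathbb P(\mathcal E)\to q$ and $\mathbb E[M\mid\mathcal E]=Sn+O(1)$. Given $\mathcal E$, the central limit theorem for the isolated members gives $\Delta\xrightarrow{d}N(0,\sigma^2)$. Every other sign pattern either has vanishing probability or gives $|\Delta|\to\infty$. Lemma 1 now yields the following.

**Proposition 1.** For every fixed $\beta>0$ and every row of Table I, $P_e^{(n)}\to qA(\sigma^2)$.

These limits are exactly the nonzero terms in Theorem 1.

### B. Cliques with Hidden Membership

**Proposition 2.** Fix $\beta>0$ and a row of Table I. Every sequence of detectors that do not depend on $G$ satisfies
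$$
\liminf_n\ \max_G\ \mathbb P(\hat m\ne m)\ge qA(\sigma^2).
$$

*Proof.* We choose the graph at random and bound the average error. In the rows with $\sigma=0$, we first perturb the clique sizes so that $m$ is fair given $\mathcal E$.

- With two cliques, round $n(1+S)/2$ up or down with equal probability.
- With $k$ cliques and $S=1/k$, draw a fair sign $\eta$. Add $\eta k(k-1)$ to the first size, and subtract $\eta k$ from each other size. On $\mathcal E$, we have $M-Sn=\eta k(k\epsilon_1-1)+\theta$ with $|\theta|<k$, where $\epsilon_1$ is the sign of the first clique. Hence $m=\eta\epsilon_1$.

In every row we now have, given $\mathcal E$,
$$
(\Delta,m)\xrightarrow{d}(\zeta|U|,\zeta), \tag{6}
$$
where $U\sim N(0,\sigma^2)$ and $\zeta$ is an independent fair sign.

Relabel the members by a uniform random permutation, and work conditionally on $\mathcal E$. Let $N_+$ be the number of positive measurements. Given $M$ and $N_+$, the vector $\mathbf Y$ is uniform among vectors with $N_+$ positive entries. Every detector is therefore equivalent to a randomized function of $N_+$.

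A sum of independent Bernoulli variables with variance $\tau^2$ is within $O(1/\tau)$, in total variation, of the normal variable with the same mean and variance rounded to the nearest integer [12, Ch. 7]. Apply this given $M$. At a cost of $O(n^{-1/2})$, we may replace $N_+$ by the rounding of
$$
\tfrac12\big[n+\rho Sn+\rho\sqrt n\,(\Delta+V)\big],
$$
where $V\sim N(0,\kappa)$ is independent of $\Delta$.

Thus, up to $o(1)$, the conditional error is at least the Bayes error of guessing $m$ from $\Delta+V$. That error is $\int\min(f_+,f_-)$, where
$$
f_\pm(y)=\mathbb E\big[\mathbf 1\{m=\pm1\}\,\varphi(y-\Delta)\mid\mathcal E\big]
$$
and $\varphi$ is the density of $V$. By (6), $f_\pm(y)\to\frac12\mathbb E\,\varphi(y\mp|U|)$. The smaller of the two limits is $\frac12\mathbb E\,\varphi(|y|+|U|)$, whose integral is $\mathbb E[g(U)]=A(\sigma^2)$. Fatou's lemma and $\mathbb P(\mathcal E)\to q$ finish the proof. ∎

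### C. Stars and Isolated Members

Given the centers of disjoint stars, all other sentiments are independent. We therefore first compute the MAP error for independent members.

**Lemma 4.** Let the sentiments be independent, with means $b_i\in[-1,1]$ that may depend on $n$. Suppose that
$$
\sum_ib_i=Sn+O(1),\qquad \frac1n\sum_iv(b_i)\to\bar v>0,\qquad\frac1n\sum_i\phi(b_i)\to\bar\phi .
$$
Then the MAP error tends to $\frac1\pi\arccos\sqrt{\bar\phi/\bar v}$.

*Proof.* The sentiments remain independent given $\mathbf Y$. By the law of large numbers, $\mathbb V[\Delta\mid\mathbf Y]\to\bar v-\bar\phi$ in probability. This limit is positive because $\phi\le v/(1+\kappa)$. The Berry–Esseen theorem, applied given $\mathbf Y$, shows that the MAP error is
$$
\mathbb E\,Q\Big(\big|\mathbb E[\Delta\mid\mathbf Y]\big|\Big/\sqrt{\bar v-\bar\phi}\Big)+o(1).
$$
Lindeberg's theorem gives $\mathbb E[\Delta\mid\mathbf Y]\xrightarrow{d}N(0,\bar\phi)$. Now apply Lemma 1(b). ∎

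**Proposition 3.**

(a) Let $h>0$. If $S=t$, the Empty graph has $P_*^{(n)}\to B(t,t)$. If $S>t$, a star together with isolated members has $P_*^{(n)}\to B(S,t)$ for a suitable fixed $\beta$.

(b) Let $h=0$. If $S=0$, the Empty graph has $P_*^{(n)}\to A(1)$. If $S>0$, $k\in\mathcal K_S$ and $kS<1$, then $k$ stars together with isolated members have $\liminf P_*^{(n)}\ge q_kB(kS,0)$ for a suitable fixed $\beta$.

*Proof.* The Empty graph cases follow directly from Lemma 4.

For (a), take the minimizer $(1-a)\delta_t+a\delta_b$ for $r(S,t)$. Use a star on $\lfloor an\rfloor$ members, and choose $\beta$ so that $\tanh(h+\beta)=b$. With $\ell$ leaves, the odds that the center is positive are
$$
e^{2h}\Big(\frac{\cosh(h+\beta)}{\cosh(h-\beta)}\Big)^{\ell}\longrightarrow\infty .
$$
Conditioning on a positive center therefore changes the MAP error by $o(1)$. The leaves then have mean $b$ and the isolated members have mean $t$. Lemma 4 applies with $\bar\phi/\bar v=r(S,t)$.

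For (b), take the minimizer $(1-a)\delta_0+a\delta_b$ for $r(kS,0)$, so that $ab=kS$. Use $k$ stars of size $\lfloor an/k\rfloor$, with $\tanh\beta=b$. Reveal the centers, which cannot increase the MAP error. With probability $q_k$ their signs sum to $1$, and the conditional mean of $M$ is then $abn/k+O(1)=Sn+O(1)$. Since $v$ and $\phi$ are even, Lemma 4 gives the limiting conditional error $B(kS,0)$. ∎

### D. A Star with Rare Dissent

In the last example, the outcome turns on whether anyone in one camp dissents. The measurements cannot reveal this, even when the network is known.

**Proposition 4.** Let $h=0$. Then $W_*\ge1/4$ if $S=0$, and $W_*\ge1/8$ if $S>0$. If $S=1/k$ with $k\in\{3,5,7\}$, then $W_*\ge q_k/2$. The networks have $\beta$ of order $\log n$, and the last bound is obtained along $n\equiv1\pmod k$.

*Proof.* Take a star with $\ell$ leaves, where $\ell$ is of order $n$. The leaves disagree with the center independently, each with probability $\delta=1/(1+e^{2\beta})$. Choose $\beta$ so that $(1-\delta)^\ell=1/2$. Then $\delta$ is of order $1/n$, and the number $D$ of dissenting leaves satisfies $\mathbb P(D=0)=1/2$.

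Reveal the center and all sentiments outside the star. Let $P$ be the law of the leaf measurements, and let $P_0$ and $P_1$ be their laws given $D=0$ and $D\ge1$. The measurements disagree with the center independently, with probability $p+\rho\delta$ under $P$ and probability $p$ under $P_0$. Hence
$$
\chi^2(P\,\|\,P_0)=\Big(1+\frac{\rho^2\delta^2}{p(1-p)}\Big)^\ell-1\longrightarrow0 .
$$
Since $P=(P_0+P_1)/2$, the total variation distance between $P_0$ and $P_1$ tends to zero. Every test of whether $D=0$ thus has error $1/2-o(1)$.

Now put the star on $\lceil n(1+S)/2\rceil$ members and a clique on the rest. By (5), with probability tending to $1/4$ the center is positive and the whole clique is negative. On this event, $m=1$ exactly when $D=0$. This gives the bound $1/8$. If $S=0$, the reversed sign pattern contributes another $1/8$.

For $S=1/k$, take $n=kc+1$; then $n(1+S)/2$ is not an integer. Use a star on $c+1$ members and $k-1$ cliques of size $c$. With probability tending to $q_k$, the cliques are unanimous, and their signs together with the sign $\epsilon_1$ of the center sum to $1$. On this event,
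$$
M-Sn=\epsilon_1(1-2D)-1/k ,
$$
so $m=\epsilon_1$ exactly when $D=0$. This gives the bound $q_k/2$. ∎

## V. Numerical Results

Table II evaluates Theorem 1 at $h=0$ and $p=0.1$. For comparison, the last column gives the limit $\frac12A(1-S^2)$ found in [3] for the Star graph with $\tanh\beta=S$. At $S=0$, it gives the value for the Empty graph.

**Table II. Worst-case error of the naive detector at $h=0$, $p=0.1$.**

| Required share | $S$ | $W$ | A worst graph | Example in [3] |
|---|---|---|---|---|
| 1/2 | 0 | 0.250 | two cliques | 0.205 |
| 55% | 0.1 | 0.125 | two cliques | 0.103 |
| 4/7 | 1/7 | 0.137 | seven cliques | 0.103 |
| 3/5 | 1/5 | 0.156 | five cliques | 0.104 |
| 65% | 0.3 | 0.140 | three cliques and isolated members | 0.106 |
| 2/3 | 1/3 | 0.188 | three cliques | 0.107 |
| 67% | 0.34 | 0.125 | two cliques | 0.107 |
| 3/4 | 0.5 | 0.130 | one clique and isolated members | 0.114 |
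| 90% | 0.8 | 0.164 | one clique and isolated members | 0.143 |

The worst-case error is neither monotone nor continuous in the threshold. Raising the required share from two-thirds to $67\%$ lowers it from $3/16$ to $1/8$, because three camps of size $Sn$ no longer fit in the population.

## VI. Conclusion

We determined the worst-case asymptotic error of naive supermajority detection over all ferromagnetic Ising networks, and showed that it is the minimax error when the graph is unknown. Without external influence, opposing camps keep this error at or above $1/8$ at every positive noise level. Among strict supermajority rules, exactly three have a higher low-noise floor: two-thirds, three-fifths and four-sevenths.

Under nonzero influence, we also determined the worst-case error of the optimal detector. Its exact value remains open when $h=0$ and $S\ne0$, at noise levels where the two bounds in Theorem 4 differ.
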